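# From randomized duals to policies: the regret of stochastic control with one or two scenarios per decision

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the dual form of finite-horizon stochastic control problems with exogenous noise, bounded rewards and finite action sets. We assume that scenarios can be simulated from the current history and that the penalized deterministic problems can be solved. We show that randomizing the dual objective then yields a policy as well as an upper bound. At each decision our controller solves two deterministic problems, takes the first action of the better solution, and updates its penalty. If a $d$-dimensional linear family of penalties bounded by $B$ contains the Doob penalty, the expected loss against optimal control, summed over arbitrarily many decisions, is at most $4dB$. Otherwise an approximation error per decision is added. No margin or coverage condition is required. With one scenario per decision, again for families containing the Doob penalty, we bound the loss in $T$ decisions by $O(\log|\Theta|)$ for a finite family $\Theta$ and by $O(d\log T)$ for a linear one. The order $d$ is optimal, and the logarithm in $T$ is unavoidable for controllers that learn only from one simulated scenario per decision.

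**Keywords:** Stochastic control, optimal stopping, information relaxation, randomization, regret

**MSC:** 93E20, 90C39, 65C05, 60G40

## 1 Introduction

The valuation of callable products, the operation of storage facilities and many other sequential decision problems take the form

$$y^*=\sup_{\pi}\mathsf E[F(a^\pi,\xi)].\tag{1.1}$$

Here $\xi$ is a noise process and $a^\pi$ is the sequence of $J$ actions taken by a nonanticipative policy $\pi$. The dual representation

$$y^*=\inf_M\mathsf E\Big[\max_a\big(F(a,\xi)-M(a,\xi)\big)\Big]\tag{1.2}$$

replaces (1.1) by deterministic problems, in which a martingale penalty $M$ charges for the use of future information. It is due to Rogers [2002] and Haugh and Kogan [2004] for optimal stopping, and to Rogers [2007] and Brown et al. [2010] for control.

For optimal stopping, Desai et al. [2012] minimize a sample version of (1.2) over a linear family of penalties. The pathwise maximum of the resulting martingale can have large variance, although that of the Doob martingale is constant (Schoenmakers et al. [2013]). Belomestny, Bender and Schoenmakers [2021], whose work is our starting point, remedy this by replacing the pathwise maximum $\mathcal Z$ with $\max\{A,\mathcal Z\}$ for an independent random variable $A$. This selects the martingales with zero variance and, under suitable conditions, gives upper bounds that converge faster than the Monte Carlo rate. They expect the idea to apply beyond optimal stopping.

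For a control problem, however, an upper bound does not say what to do. The natural proposal is to solve sampled deterministic problems and to implement the first action of the solution. This can fail even when the penalty has zero variance and an arbitrarily small duality gap (Section 3). We show that it succeeds when the penalty is updated along the way using a randomized dual objective.

Our main result, Theorem 5.2, takes for $A$ an *independent copy of $\mathcal Z$ itself*. Let $R_T$ be the expected loss against optimal control accumulated in $T$ decisions, over any number of repetitions of the problem. If a $d$-dimensional linear family of penalties bounded by $B$ contains the Doob penalty, then two deterministic problems per decision give

$$R_T\le 4dB\qquad\text{for every }T.\tag{1.3}$$

The state space and the number of actions do not enter, and the horizon enters only through $B$. If the family misses the Doob penalty, three times the approximation error at each decision is added. With one scenario per decision and an exogenous $A$, we obtain a bound for arbitrary, possibly nonlinear, bounded families (Theorem 4.1). For a linear family containing the Doob penalty it is of order $d\log(1+T/d)$. Theorem 6.1 shows that both orders are optimal, the second among controllers that learn from their single scenario only.

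Acting on sampled deterministic problems is known as hindsight optimization (Chong et al. [2000]). Without penalties, its loss is controlled by the value of anticipation (Mercier and Van Hentenryck [2007]), which is bounded in certain allocation problems (Vera and Banerjee [2021]). Versions with prescribed penalties were proposed by Min et al. [2019] for bandits and by Trivella et al. [2023] for power procurement. Balseiro and Brown [2019] use penalties to analyze heuristics in particular models, and Chen et al. [2020] iterate the dual bound by means of regression. Stopping rules based on dual martingales are studied by Desai et al. [2012], Alfonsi et al. [2026] and AmaniHamedani et al. [2026].

On the primal side, Wang et al. [2026] obtain policy errors below the Monte Carlo rate under growth, margin and concentrability conditions. When the value function is only assumed to be linear in known features, planning with a simulator needs polynomially many queries for a fixed number of actions (Weisz et al. [2021]), but exponentially many in general (Weisz et al. [2022]). Our access to the model is stronger, since we evaluate penalties and solve deterministic problems exactly. We know of no earlier bound like (1.3) for general control problems.

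The analysis reduces control to online linear optimization. Such reductions are familiar from imitation learning (Ross et al. [2011]) and inverse optimization (Bärmann et al. [2017]), where an expert supplies the feedback. Here weak duality takes the expert's place. The online inequality we need belongs to a recent line of work by Cai et al. [2026], Gupta et al. [2026] and Sakaue [2026]. Up to constants it follows from the last of these, and we include a short different proof.

Section 2 introduces the setting and the basic inequality, and Section 3 shows why a good dual bound is not enough. Sections 4 and 5 treat one and two scenarios per decision. Section 6 contains the lower bounds, and Section 7 the proofs.

## 2 Recap of duality and key idea

Let $\xi_0,\dots,\xi_J$ take values in a Borel space. Their conditional laws given the past noise are arbitrary, but are not affected by the actions. A *history* at time $j$ is $h=(\xi_0,a_0,\dots,a_{j-1},\xi_j)$, and $\mathsf E_h$ denotes expectation over the future noise given $h$. For $j<J$, an action is chosen from a nonempty set $\mathbb A(h)\subset\mathbb A$ that depends measurably on $h$. The set $\mathbb A$ is finite but may be arbitrarily large. The total reward $F$ is a bounded measurable function of the terminal history. This covers optimal and multiple stopping, as well as controlled systems $X_{j+1}=f_j(X_j,a_j,\xi_{j+1})$.

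Put $V=F$ on terminal histories and, recursively,

$$Q(h,b)=\mathsf E_h[V(h,b,\xi_{j+1})],\qquad V(h)=\max_{b\in\mathbb A(h)}Q(h,b),\qquad \Delta(h,b)=V(h)-Q(h,b).$$

A *scenario* at $h$ is a draw $\omega=(\xi_{j+1},\dots,\xi_J)$ of the future noise. A *plan* is a sequence $a=(a_j,\dots,a_{J-1})$ that is admissible along $\omega$. Together they determine histories $h=h_j,\dots,h_J$ and a reward $F(h,a,\omega)$.

A *penalty* is a bounded measurable function $M(h,a,\omega)$ whose $\mathsf E_h$-expectation vanishes whenever the plan is generated by a nonanticipative policy. Every bounded measurable function $W$ of the history gives a penalty

$$M^W(h,a,\omega)=\sum_{i=j}^{J-1}\Big(W(h_{i+1})-\mathsf E_{h_i}[W(h_i,a_i,\xi_{i+1})]\Big).\tag{2.1}$$

We call $M^*=M^V$ the *Doob penalty*. By telescoping,

$$(F-M^*)(h,a,\omega)=V(h)-\sum_{i=j}^{J-1}\Delta(h_i,a_i).\tag{2.2}$$

A family *contains* $M^*$ if one of its members agrees with $M^*$ for every $h$, almost every scenario at $h$, and all plans.

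Fix $N\ge1$. For a *batch* of independent scenarios $\omega^1,\dots,\omega^N$ at $h$, define

$$\mathcal Z(h,b;M)=\frac1N\sum_{l=1}^N\max_{a:\,a_j=b}(F-M)(h,a,\omega^l),\qquad \mathcal Z(h;M)=\max_{b\in\mathbb A(h)}\mathcal Z(h,b;M).$$

The main case is $N=1$, where $\mathcal Z(h;M)$ is the value of a single deterministic problem. Inserting the policy that takes $b$ and then acts optimally gives weak duality:

$$\mathsf E_h[\mathcal Z(h,b;M)]\ge Q(h,b),\qquad \mathsf E_h[\mathcal Z(h;M)]\ge V(h).\tag{2.3}$$

For $\kappa\in[0,1]$, we measure the quality of a penalty by

$$\rho_\kappa(h;M)=\Big(\max_b\{\mathcal Z(h,b;M)+\kappa\Delta(h,b)\}-V(h)\Big)^+,\qquad \mathcal E_\kappa(h;M)=\mathsf E_h[\rho_\kappa(h;M)].\tag{2.4}$$

The parameter $\kappa$ appears only in the analysis.

**Proposition 2.1** *For every nonterminal history $h$ and every penalty $M$ the following hold.*

*(i) $\mathcal E_0(h;M)\ge\frac12\mathsf E_h|\mathcal Z(h;M)-V(h)|$.*

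*(ii) One has*

$$\mathcal E_\kappa(h;M)\le\mathsf E_h\Big[\Big(\max_a\Big\{(M^*-M)(h,a,\omega)-(1-\kappa)\sum_{i=j}^{J-1}\Delta(h_i,a_i)\Big\}\Big)^+\Big].$$

*In particular, $\mathcal E_\kappa(h;M^*)=0$.*

*(iii) One has*

$$\mathcal E_1(h;M)\le\max_b\big\{\mathsf E_h[\mathcal Z(h,b;M)]-Q(h,b)\big\}+\Big(\sum_b\mathsf{Var}_h\,\mathcal Z(h,b;M)\Big)^{1/2}.$$

By (ii), for $\kappa<1$ the Doob penalty needs to be approximated accurately only along nearly optimal plans. By (iii), only duality gaps matter for large $N$, since the last term is of order $N^{-1/2}$.

We consider a controller that meets nonterminal histories $H_1,H_2,\dots$, each of which may depend on the past. At $H_t$ it chooses a penalty, draws fresh scenarios and takes an action $b_t$. Let $\mathcal G_t$ contain everything that precedes the drawing of these scenarios. Ties are broken by any measurable rule. The *regret* is

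$$R_T=\sum_{t=1}^T\mathsf E[\Delta(H_t,b_t)].$$

The principal case is that of $n$ consecutive *episodes* of the control problem, with arbitrary initial states and with the real noise drawn independently of the scenarios. The conditional mean of $V$ at the next history is then $Q(H_t,b_t)$. Hence

$$R_{nJ}=\sum_{i=1}^n\mathsf E\big[V(\text{start of episode }i)-\text{reward of episode }i\big].\tag{2.5}$$

The key idea is as follows. Let $N=1$, and let $a$ be the optimal plan for a penalty $M$, with first action $b$. By (2.2),

$$(M^*-M)(h,a,\omega)\ \ge\ \big(\mathcal Z(h;M)-V(h)\big)+\Delta(h,b).\tag{2.6}$$

The first term on the right has nonnegative mean. The left side is the difference between the values at $M^*$ and at $M$ of a linear functional that the controller has just observed, namely evaluation at $(h,a,\omega)$. Online linear optimization controls sums of such differences without knowledge of $M^*$, in general at the order $\sqrt T$. Randomization reduces this to $\log T$ or to a constant.

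## 3 A stylized example

Let $J=2$. At time $0$ one may leave with reward $1$ or enter a game. After entering, one calls a fair coin at time $1$, having received no information. The coin is tossed at time $2$, and the reward is $1$ for a correct call and $0$ otherwise. Thus $y^*=1$, and entering loses $1/2$.

Let $M_\psi=\psi(\mathbf 1_{\{\text{correct call}\}}-\frac12)$ if one enters, and $M_\psi=0$ otherwise. The Doob penalty corresponds to $\psi=1$. At the initial history $h_0$, in every scenario,

$$\mathcal Z(h_0,\text{leave};M_\psi)=1,\qquad \mathcal Z(h_0,\text{enter};M_\psi)=\max\{1-\psi/2,\ \psi/2\}.$$

For $\psi=-2\epsilon<0$ the pathwise maximum equals $1+\epsilon$ surely. This penalty has zero variance and is $\epsilon$-optimal for (1.2) and for every criterion $\mathsf E[\max\{A,\mathcal Z\}]$. Yet it recommends entering, however many scenarios are used. The exact minimizers $\psi=0$ and $\psi=2$ do the same if ties are broken badly.

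So the duality gap and the variance at the initial history do not control the loss of the policy. Inequality (2.6) does detect the mistake: its left side equals $\frac12+\epsilon$.

## 4 Exogenous randomization: one scenario per decision

Let $N=1$ and suppose that $0\le F\le K$ with $K>0$. Let $(M_\theta)_{\theta\in\Theta}$ be a jointly measurable, uniformly bounded family of penalties with $F-M_\theta\le K$. By (2.2), the Doob penalty satisfies this last condition. Take $A$ uniform on $[-K,K]$, put

$$\varphi(x)=\mathsf E[\max\{A,x\}],$$

and fix a probability measure $\mu_1$ on $\Theta$.

**Algorithm I.** At decision $t$:

1. Form the penalty $\int M_\theta\,\mu_t(d\theta)$.
2. Draw one scenario $\omega_t$ at $H_t$, find an optimal plan $a^t$ for this penalty, and take its first action.
3. With $Y_t(\theta)=(F-M_\theta)(H_t,a^t,\omega_t)$, set
$$\mu_{t+1}(d\theta)\propto\exp\big(-\varphi(Y_t(\theta))/(2K)\big)\,\mu_t(d\theta).$$

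**Theorem 4.1** *Under these assumptions, for every $T$, every $\kappa\in(0,1]$ and every probability measure $\nu$ on $\Theta$, Algorithm I satisfies*

$$\kappa R_T\le4K\,\mathrm{KL}(\nu\,\|\,\mu_1)+2\sum_{t=1}^T\mathsf E\int\mathcal E_\kappa(H_t;M_\theta)\,\nu(d\theta).$$

By a *linear family of dimension $d$ bounded by $B$* we mean the penalties $M_\psi=\langle\psi,m\rangle$, $\psi\in\Psi$. Here $m$ is a vector of $d$ penalties, $\Psi=-\Psi\subset\mathbb R^d$ is compact and convex with nonempty interior, and $|M_\psi|\le B$ for all $\psi\in\Psi$, where $B>0$.

**Corollary 4.2** *Suppose in addition that the family contains $M^*$, and let $\mu_1$ be uniform.*

*(i) If $\Theta$ is finite, then $R_T\le4K\log|\Theta|$ for all $T$.*

*(ii) For a linear family of dimension $d$ bounded by $B$, one has $R_T\le4Kd\log(T/d)+4dB$ for all $T\ge d$.*

Part (i) applies, through (2.1), to any finite list of candidate value functions that includes the true one and meets the bounds above. No relation between the candidates is needed. We make no claim about the cost of forming the mixture for a general family.

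## 5 Randomization by an independent copy: two scenarios per decision

Belomestny et al. [2021] observe that the ideal choice of $A$ would be the unknown value itself. In our notation, the excess of this ideal criterion is

$$\mathsf E_h[\max\{V(h),\mathcal Z(h;M)\}]-V(h)=\mathcal E_0(h;M).$$

An independent copy of $\mathcal Z(h;M)$ is an observable substitute for $V(h)$. The next lemma, applied to $D=\mathcal Z(h;M)-V(h)$, shows that this substitution changes the excess by a factor of at most two. A related criterion, the maximum over a whole training sample, was studied for stopping by Belomestny et al. [2019].

**Lemma 5.1** *Let $D$ be integrable with $\mathsf E[D]\ge0$, and let $X$ be the maximum of two independent copies of $D$. Then*

$$\mathsf E[X^+]\ge2\,\mathsf E[X^-]\qquad\text{and}\qquad\tfrac12\mathsf E[D^+]\le\mathsf E[X]\le2\,\mathsf E[D^+].$$

Consider a linear family of dimension $d$ bounded by $B$. Define the norm $\|g\|=\max_{\psi\in\Psi}\langle g,\psi\rangle$, so that $\|m\|\le B$. Let $\gamma$ be a random vector in $\mathbb R^d$ with density proportional to $\exp(-\|\gamma\|/(4B))$, and put

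$$f(x)=\min\{x,\tfrac32x\},\qquad L_0=0.$$

**Algorithm II.** At decision $t$:

1. Let $u_t(\gamma)$ maximize $L_{t-1}(u)+\langle\gamma,u\rangle$ over $u\in\Psi$, and set $\psi_t=\mathsf E_\gamma[u_t(\gamma)]$.
2. Draw two independent batches at $H_t$, and compute $\mathcal Z(H_t;M_{\psi_t})$ for each.
3. Select the batch with the larger value and take its maximizing first action $b_t$. Let $g_t$ be the average of $m$ over the $N$ plans and scenarios that attain this value.
4. Set $L_t(u)=L_{t-1}(u)+f(\langle g_t,u-\psi_t\rangle)$.

For $N=1$, the controller solves two deterministic problems and follows the better solution for one step. It needs to know neither $T$ nor the range of the rewards.

**Theorem 5.2** *Consider a linear family of dimension $d$ bounded by $B$. For all $N,T\ge1$, $u\in\Psi$ and $\kappa\in[0,1]$, Algorithm II satisfies*

$$\kappa R_T+\frac14\sum_{t=1}^T\mathsf E[\mathcal E_0(H_t;M_{\psi_t})]\ \le\ 4dB+3\sum_{t=1}^T\mathsf E[\mathcal E_\kappa(H_t;M_u)].\tag{5.1}$$

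*In particular, if the family contains $M^*$, then*

$$\mathsf E\sum_{t=1}^\infty\Big(\Delta(H_t,b_t)+\frac18\big|\mathcal Z(H_t;M_{\psi_t})-V(H_t)\big|\Big)\le4dB,\tag{5.2}$$

*where $\mathcal Z$ is computed from the first batch.*

Thus both the losses of the decisions and the errors of the pathwise value estimates are summable. If, moreover, every suboptimal action loses at least $\delta$, the expected number of suboptimal decisions ever made is at most $4dB/\delta$.

The episodes may also be simulated in order to train a policy. Let all of them start at $h_0$, put $y^*=V(h_0)$, and draw $I$ uniformly from $\{1,\dots,n\}$. Let $\hat\pi$ be the randomized nonanticipative policy that runs Algorithm II for one episode, starting from the data of the first $I-1$ episodes. Let $\hat\psi$ be the first parameter it uses.

**Corollary 5.3** *Suppose that, for some $u\in\Psi$ and $\kappa\in(0,1]$, one has $\mathcal E_\kappa(h;M_u)\le\epsilon$ at all nonterminal histories. Then, with expectations that include the training,*

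$$y^*-\mathsf E[F(a^{\hat\pi},\xi)]\le\frac1\kappa\Big(\frac{4dB}n+3J\epsilon\Big),\qquad \mathsf E\big|\mathcal Z(h_0;M_{\hat\psi})-y^*\big|\le8\Big(\frac{4dB}n+3J\epsilon\Big).$$

**Discussion:** For $\epsilon=0$ and $N=1$, both the policy and the dual estimate from a single test path have error of order $d/n$. For optimal stopping, Theorem 4.2 and Example 5.3 of Belomestny et al. [2021] give this order for the mean *square* of $\mathcal Z-y^*$, and they do not construct a policy.

Sure optimality is not needed if larger batches are used. Suppose that, at every pair $(h,b)$, the penalty $M_u$ has duality gap at most $\delta$ and single-scenario standard deviation at most $\sigma$. By Proposition 2.1(iii), the policy then loses at most

$$\frac{4dB}n+3J\Big(\delta+\sigma\sqrt{|\mathbb A|/N}\Big).$$

**Remark 5.4** *(Implementation.)* Step 1 does not involve the control problem. Finding $u_t(\gamma)$ is a concave maximization, and it is a linear program when $\Psi$ is a polytope. If $\mathsf E_\gamma$ is replaced by an average over $t^3$ independent draws, Theorem 5.2 holds with $4dB+3\sqrt d\,B$ in place of $4dB$.

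Alternatively, let $\Psi$ be a Euclidean ball of radius $r$ and let $|m|_2\le G$. Steps 1 and 4 may then be replaced by the deterministic Newton-type update of Sakaue [2026], and the theorem holds with $32\,rG\lceil\sqrt d\,\rceil$ in place of $4dB$. Both claims are proved in Section 7.5.

**Example 5.5** *(Linear value functions.)* Consider a Markov decision problem driven by independent noise, with running rewards $r_j(X_j,a_j)$ and optimal value functions $v_j$. Let $\phi_j$ be $\mathbb R^d$-valued features whose one-step conditional means can be evaluated. Suppose that $|\langle\psi,\phi_j\rangle|\le\beta$ on $\Psi$, and that $|v_j-\langle u,\phi_j\rangle|\le\delta$ for some $u\in\Psi$ and all $j$.

Define $m$ by (2.1) with $W=\phi_j(X_j)$. Accumulated rewards cancel in (2.1), so $|M^*-M_u|\le2J\delta$, and we may take $B=2J\beta$. With two scenarios per decision, the total loss in $n$ episodes is therefore at most

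$$8dJ\beta+6nJ^2\delta.$$

The span of the features need not be invariant under the Bellman operator, and no distribution covering the relevant states has to be supplied. The approximation error is not multiplied by any power of $d$. The deterministic problems may still be computationally hard, as they must be in general: without noise, $M^*=0$ and they coincide with the original problem.

## 6 Lower bounds

We now allow any randomized controller that knows $F$, $m$ and $\Psi$, but has access to the law of the noise only through samples. The hard instances are one-period stopping problems with $0\le F\le4$. Each has a linear family with $\Psi=[-1,1]^d$ and $B=1$ that contains $M^*$.

**Theorem 6.1** *Let $n$ be a positive multiple of $d$.*

*(i) Suppose a controller observes the outcome of every episode and draws at most $kn$ scenarios, $k\ge1$, at times and initial states of its choice. Then, for some such problem and sequence of initial states,*

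$$R_n\ge\frac d{8(k+1)}.$$

*(ii) Suppose a controller draws one scenario per decision, at the current state, and does not observe the outcomes. Then, for some such problem and sequence of initial states,*

$$R_n\ge\frac d{768}\log\Big(1+\frac nd\Big).$$

Neither of our algorithms uses the final outcome of an episode. For controllers of this kind, with rewards and penalties bounded by constants, the minimax regret over linear families containing $M^*$ is therefore of order $d\log(1+T/d)$ with one scenario per decision. It is of order $d$ with two scenarios, or with any larger fixed number.

**Remark 6.2** In part (i), $M^*$ belongs to a known set of $2^d$ penalties. The order $\log|\Theta|$ in Corollary 4.2(i) is therefore optimal as well. For $d=n$ and $N=1$, the same construction gives a regret that is linear in $n$ and at least $\frac14\sum_t\mathcal E_1(H_t;0)$. Hence, with a fixed number of scenarios per decision, the approximation term in (5.1) cannot be removed, and for $\kappa=1$ its factor $3$ cannot be lowered below $1/4$.

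## 7 Proofs

We write $V_t=V(H_t)$ and $\Delta_t=\Delta(H_t,b_t)$.

### 7.1 Proof of Proposition 2.1

(i) For $D=\mathcal Z(h;M)-V(h)$, weak duality gives $\mathsf E_h[D^-]\le\mathsf E_h[D^+]=\mathcal E_0(h;M)$.

(ii) By (2.2) and $\Delta\ge0$, every plan satisfies

$$F-M+\kappa\Delta(h,a_j)-V(h)\le M^*-M-(1-\kappa)\sum_{i=j}^{J-1}\Delta(h_i,a_i).$$

Hence $\rho_\kappa(h;M)$ is at most the batch average of the positive part of the maximum of the right side over all plans. Take expectations.

(iii) Since $\Delta(h,b)-V(h)=-Q(h,b)$,

$$\rho_1(h;M)\le\max_b\{\mathsf E_h[\mathcal Z(h,b;M)]-Q(h,b)\}+\max_b\big|\mathcal Z(h,b;M)-\mathsf E_h[\mathcal Z(h,b;M)]\big|,$$

where the first term is nonnegative by (2.3). Bound the second maximum by the Euclidean norm and apply Jensen's inequality. ∎

### 7.2 Proofs of Theorem 4.1 and Corollary 4.2

The function $\varphi$ is convex, nondecreasing and $1$-Lipschitz on $\mathbb R$. For $x\le K$,

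$$\varphi(x)=\frac{((x+K)^+)^2}{4K}.$$

In particular, $\varphi'\ge1/2$ on $[0,K]$. Put $\eta=1/(2K)$. On $(-K,K)$ we have $\varphi''=\eta\ge\eta(\varphi')^2$. Since $\varphi$ is continuously differentiable and vanishes below $-K$, the function $e^{-\eta\varphi}$ is concave on $(-\infty,K]$.

Randomization thus makes the loss exp-concave, and the standard argument for exponential weights applies (see Hazan et al. [2007]). Let $\mathcal Z_t=\int Y_t\,d\mu_t$ be the optimal value found in step 2. By Jensen's inequality,

$$e^{-\eta\varphi(\mathcal Z_t)}\ge\int e^{-\eta\varphi(Y_t)}\,d\mu_t.$$

The product of the right sides over $t\le T$ equals $\int\exp(-\eta\sum_t\varphi(Y_t))\,d\mu_1$. The variational formula for relative entropy therefore gives

$$\sum_{t=1}^T\varphi(\mathcal Z_t)\le\int\sum_{t=1}^T\varphi(Y_t)\,d\nu+2K\,\mathrm{KL}(\nu\,\|\,\mu_1).\tag{7.1}$$

The mixture in step 1 is a penalty by Fubini's theorem, and it is fixed given $\mathcal G_t$. By Jensen's inequality and (2.3),

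$$\mathsf E[\varphi(\mathcal Z_t)\mid\mathcal G_t]\ge\varphi(V_t).\tag{7.2}$$

The plan $a^t$ starts with $b_t$, so (2.4) gives

$$Y_t(\theta)\le\mathcal Z(H_t,b_t;M_\theta)\le V_t-\kappa\Delta_t+\rho_\kappa(H_t;M_\theta).$$

Both $V_t$ and $V_t-\kappa\Delta_t$ lie in $[0,K]$. Consequently,

$$\varphi(Y_t(\theta))\le\varphi(V_t)-\tfrac\kappa2\Delta_t+\rho_\kappa(H_t;M_\theta).\tag{7.3}$$

Take expectations in (7.1) and insert (7.2) and (7.3). The terms $\mathsf E[\varphi(V_t)]$ cancel, which proves the theorem.

For the corollary, take $\kappa=1$. In (i), let $\nu$ be the point mass at the Doob penalty. In (ii), let $M_u=M^*$ and let $\nu$ be uniform on $(1-d/T)u+(d/T)\Psi\subset\Psi$. Then $\mathrm{KL}(\nu\,\|\,\mu_1)=d\log(T/d)$. By Proposition 2.1(ii), $\mathcal E_1(h;M_\psi)\le2Bd/T$ on the support of $\nu$. ∎

### 7.3 Proof of Lemma 5.1

Let $q=\mathsf P(D\le0)$. For $x>0$,

$$\mathsf P(X<-x)=\mathsf P(D<-x)^2\le q\,\mathsf P(D<-x),$$

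$$\mathsf P(X>x)=\mathsf P(D>x)\big(1+\mathsf P(D\le x)\big)\ge2q\,\mathsf P(D>x).$$

Integration gives

$$\mathsf E[X^+]\ge2q\,\mathsf E[D^+]\ge2q\,\mathsf E[D^-]\ge2\,\mathsf E[X^-].$$

Thus $\frac12\mathsf E[X^+]\le\mathsf E[X]\le\mathsf E[X^+]$. The second claim follows from $\mathsf E[D^+]\le\mathsf E[X^+]\le2\mathsf E[D^+]$. ∎

### 7.4 Proofs of Theorem 5.2 and Corollary 5.3

We begin with a deterministic lemma. Step 1 of Algorithm II averages the perturbed leader of Kalai and Vempala [2005] and is akin to the functional Steiner point of Sellke [2020]. The perturbation is that of Hardt and Talwar [2010]. For the use of bounded density ratios in online learning, see also Abernethy et al. [2019].

**Lemma 7.1** *Let $\psi_t\in\Psi$ and $g_t\in\mathbb R^d$ be arbitrary sequences with $\|g_t\|\le B$. Define $L_t$ and $u_t(\gamma)$ as in Algorithm II, and put $\bar\psi_t=\mathsf E_\gamma[u_t(\gamma)]$ and $c=4(e^{1/4}-1)$. Then, for all $T$ and $u\in\Psi$,*

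$$\sum_{t=1}^Tf(\langle g_t,u-\psi_t\rangle)\le4dB+c\sum_{t=1}^T\langle g_t,\bar\psi_t-\psi_t\rangle.\tag{7.4}$$

**Proof.** Put

$$S_t(\gamma)=\max_{v\in\Psi}\{L_t(v)+\langle\gamma,v\rangle\},\qquad\Phi_t=\mathsf E_\gamma[S_t(\gamma)].$$

The variable $S_0(\gamma)=\|\gamma\|$ has a Gamma distribution with shape $d$ and scale $4B$, so $\Phi_0=4dB$. Since $\gamma$ has mean zero, $\Phi_T\ge L_T(u)$. It remains to show that

$$\Phi_t-\Phi_{t-1}\le c\,\langle g_t,\bar\psi_t-\psi_t\rangle.\tag{7.5}$$

Fix $t$, write $g=g_t$ and $\psi=\psi_t$, and let $D(\gamma)=\langle g,u_t(\gamma)-\psi\rangle$. For fixed $\gamma$, the function

$$k(x)=S_{t-1}(\gamma+xg)-x\langle g,\psi\rangle,\qquad x\in\mathbb R,$$

is convex, and $D(\gamma+xg)$ is a subgradient at $x$. Hence $x\mapsto D(\gamma+xg)$ is nondecreasing and

$$k(s)-k(0)=\int_0^sD(\gamma+xg)\,dx.$$

For every $s\in[1,\frac32]$ we have $f(y)\le sy$ on $\mathbb R$, and therefore $S_t(\gamma)\le k(s)$. Choose $s$ as the supremum of the $x\in[1,\frac32]$ with $D(\gamma+xg)<0$, and $s=1$ if there are none. Since $k(0)=S_{t-1}(\gamma)$, monotonicity gives

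$$S_t(\gamma)-S_{t-1}(\gamma)\le\int_0^1D^+(\gamma+xg)\,dx-\int_0^{3/2}D^-(\gamma+xg)\,dx.$$

Because $\|g\|\le B$, a shift by $xg$ with $x\ge0$ changes the density of $\gamma$ by a factor between $e^{-x/4}$ and $e^{x/4}$. Taking expectations, we obtain

$$\Phi_t-\Phi_{t-1}\le4(e^{1/4}-1)\,\mathsf E_\gamma[D^+(\gamma)]-4(1-e^{-3/8})\,\mathsf E_\gamma[D^-(\gamma)].$$

Now $c<1.14$, while $4(1-e^{-3/8})>1.25$. The right side is therefore at most $c\,\mathsf E_\gamma[D(\gamma)]$, which is (7.5). ∎

We turn to the theorem. Fix $t$. Let $\mathcal Z'$ and $\mathcal Z''$ be the two values computed in step 2, and let $\rho'$ and $\rho''$ be the values of $\rho_\kappa(H_t;M_u)$ for the two batches. Put $X_t=\max\{\mathcal Z',\mathcal Z''\}-V_t$.

Let $\bar F_t$ be the average reward of the plans selected in step 3. Then

$$\bar F_t-\langle g_t,\psi_t\rangle=V_t+X_t.$$

All these plans start with $b_t$. Their average penalized reward under $M_u$ is thus at most the value of $\mathcal Z(H_t,b_t;M_u)$ for the selected batch. By (2.4),

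$$\bar F_t-\langle g_t,u\rangle\le V_t-\kappa\Delta_t+\rho'+\rho''.$$

Subtracting gives

$$\langle g_t,u-\psi_t\rangle\ge X_t+\kappa\Delta_t-\rho'-\rho''.$$

The slopes of $f$ lie in $[1,\frac32]$, so

$$f(\langle g_t,u-\psi_t\rangle)\ge f(X_t)+\kappa\Delta_t-\tfrac32(\rho'+\rho'').\tag{7.6}$$

Given $\mathcal G_t$, the variables $\mathcal Z'-V_t$ and $\mathcal Z''-V_t$ are independent and identically distributed, with nonnegative mean by (2.3). Lemma 5.1 yields

$$\mathsf E[f(X_t)\mid\mathcal G_t]=\mathsf E\big[X_t^+-\tfrac32X_t^-\mid\mathcal G_t\big]\ge\tfrac14\mathsf E[X_t^+\mid\mathcal G_t]\ge\tfrac14\mathcal E_0(H_t;M_{\psi_t}).$$

Moreover, $\mathsf E[\rho'+\rho''\mid\mathcal G_t]=2\mathcal E_\kappa(H_t;M_u)$. Summing (7.6) and taking expectations, we find

$$\kappa R_T+\frac14\sum_{t=1}^T\mathsf E[\mathcal E_0(H_t;M_{\psi_t})]\le\mathsf E\sum_{t=1}^Tf(\langle g_t,u-\psi_t\rangle)+3\sum_{t=1}^T\mathsf E[\mathcal E_\kappa(H_t;M_u)].\tag{7.7}$$

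This holds for any $\mathcal G_t$-measurable choice of $\psi_t\in\Psi$. In Algorithm II we have $\psi_t=\bar\psi_t$ and $\|g_t\|\le B$. Lemma 7.1 then bounds the first sum on the right by $4dB$ on every path, which proves (5.1).

For (5.2), take $\kappa=1$ and $M_u=M^*$, use Proposition 2.1(i) and (ii), and let $T\to\infty$.

For Corollary 5.3, take $T=nJ$ and divide (5.1) by $n$. The first bound follows from (2.5). For the second, keep only the terms $\mathcal E_0$ at the first decision of each episode and use Proposition 2.1(i). ∎

### 7.5 Proof of the claims in Remark 5.4

By John's theorem, there is a Euclidean norm $|\cdot|$ on $\mathbb R^d$ whose unit ball $E$ satisfies $E\subset\Psi\subset\sqrt d\,E$. Then $\langle g_t,x\rangle\le B|x|$ for all $x$, and $|u_t(\gamma)|\le\sqrt d$. If $\psi_t$ is the mean of $t^3$ independent copies of $u_t(\gamma)$, it follows that $\mathsf E|\bar\psi_t-\psi_t|\le\sqrt d\,t^{-3/2}$. The last term in (7.4) thus has expectation at most

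$$cB\sqrt d\sum_{t\ge1}t^{-3/2}\le3\sqrt d\,B.$$

Insert this in (7.7).

For the second claim we use Theorem 2 of Sakaue [2026]. For every $\varepsilon\in(0,1]$, it provides a deterministic algorithm that chooses $w_t$ in the Euclidean unit ball before seeing $z_t$. For arbitrary inputs with $|z_t|_2\le1$, all $T$ and all $|w|_2\le1$, the algorithm guarantees

$$\sum_{t=1}^T\big(2x_t-\varepsilon|x_t|\big)\le\frac{20}\varepsilon\lceil\sqrt d\,\rceil,\qquad x_t=\langle z_t,w_t-w\rangle.$$

Take $\varepsilon=2/5$, so that $2x-\varepsilon|x|=\frac85f(x)$. With $z_t=-g_t/G$, $\psi_t=rw_t$ and $w=u/r$, the first sum on the right of (7.7) is at most $\frac{125}4\,rG\lceil\sqrt d\,\rceil$. ∎

### 7.6 Proof of Theorem 6.1

Let $x(i)\in\{1,\dots,d\}$ be congruent to $i$ modulo $d$, and let $\mathbf e_x$ denote the $x$-th unit vector.

(i) Put $p=d/(2(k+1)n)$, and draw $s$ uniformly from $\{-1,1\}^d$. Episode $i$ starts at state $x(i)$. At state $x$, the noise is $\xi_1=s_x\beta$, where $\beta$ is an independent Bernoulli variable with mean $p$. Stopping pays $1$ and continuing pays $1+\xi_1$.

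Let $m=0$ on stopping and $m=(|\xi_1|-p)\mathbf e_x$ on continuing. On continuing, $M^*=\xi_1-ps_x=\langle s,m\rangle$ almost surely, so the family contains $M^*$. Continuing is optimal exactly when $s_x=1$, and a wrong decision costs $p$.

Until a nonzero draw occurs at state $x$, the whole run is unchanged when $s_x$ is flipped. So, given that no nonzero draw at $x(i)$ precedes decision $i$, this decision is wrong with probability $1/2$.

There are at most $(k+1)n$ draws, simulated or real, and each is nonzero with conditional probability $p$. The expected number of states that ever produce a nonzero draw is thus at most $d/2$. Each state starts $n/d$ episodes, so on average at least $n/2$ episodes start at a state that never produces one. Averaged over $s$,

$$R_n\ge\frac n2\cdot\frac p2=\frac d{8(k+1)}.$$

Some $s$ attains at least this average. For Remark 6.2, note that $\mathcal E_1(h;0)=\mathsf E[(\xi_1-ps_x)^+]=p(1-p)\le p$ when $N=1$.

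(ii) Draw $u$ uniformly from $[-1,1]^d$. Independently, draw $q_1,\dots,q_n$ independently from the density $\lambda(q)=\cos^2(\pi q/2)$ on $[-1,1]$. Episode $i$ starts at state $i$, where the noise is

$$\xi_1=(\zeta,r),\qquad r=q_i+u_{x(i)}\zeta,$$

with a fair sign $\zeta$. Stopping pays $2$ and continuing pays $2+r$. Let $m=0$ on stopping and $m=\zeta\mathbf e_{x(i)}$ on continuing. Then $M^*=\langle u,m\rangle$ almost surely. Continuing is optimal when $q_i>0$, stopping is optimal when $q_i<0$, and a wrong decision costs $|q_i|$.

The scenario $(\zeta_i,r_i)$ of episode $i$ carries the same information as $(\zeta_i,w_i)$, where

$$w_i=\zeta_ir_i=u_{x(i)}+z_i,\qquad z_i=\zeta_iq_i.$$

By symmetry of $\lambda$, the $z_i$ are independent with density $\lambda$, and independent of $u$ and of the signs. A decision amounts to a guess of the sign of $z_i$, and a wrong guess costs $|z_i|$.

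Fix $x$ and consider the $l$-th episode $i$ with $x(i)=x$. The signs and the data of the other coordinates are independent of $u_x$ and of the $z$'s of coordinate $x$. We may therefore regard them as part of the controller's randomization. Let $\ell(\theta)$ be the expected cost of this decision given $u_x=\theta$. Let $P_\theta$ be the corresponding joint density of the $l-1$ earlier observations $w$ of this coordinate. Put $\delta=1/(2\sqrt l)$.

The function $\sqrt\lambda$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$-norm $\pi^2/4$. Hence

$$\int\sqrt{\lambda(w)\lambda(w-\delta)}\,dw=1-\frac12\big\|\sqrt\lambda-\sqrt{\lambda(\cdot-\delta)}\big\|_{L^2}^2\ge1-\frac{\pi^2\delta^2}8.$$

Taking products gives $\int\sqrt{P_\theta P_{\theta+\delta}}\ge1-\pi^2/32\ge2/3$. By the Cauchy–Schwarz inequality,

$$\int\min\{P_\theta,P_{\theta+\delta}\}\ge\frac12\Big(\int\sqrt{P_\theta P_{\theta+\delta}}\Big)^2\ge\frac29.$$

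Suppose the current observation lies in $[\theta+\delta/4,\theta+3\delta/4]$. Its density there is at least $\cos^2(3\pi/16)\ge1/2$ under both $\theta$ and $\theta+\delta$. Any guess is wrong for one of these two parameters, at a cost of at least $\delta/4$. Therefore

$$\ell(\theta)+\ell(\theta+\delta)\ge\frac29\cdot\frac\delta2\cdot\frac12\cdot\frac\delta4=\frac1{288\,l}.$$

Integrate over $\theta\in[-1,1-\delta]$, an interval of length at least $3/2$. This gives

$$\frac12\int_{-1}^1\ell(\theta)\,d\theta\ge\frac1{768\,l}.$$

Summing over $l\le n/d$ and over the $d$ coordinates shows that the regret, averaged over $u$ and the $q_i$, is at least $\frac d{768}\log(1+n/d)$. Some choice of these parameters attains at least this average. ∎
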